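# Feedback without noise: near-optimal deterministic selection of a maximal independent set from saturating signals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scott, Jeavons and Xu showed that random beeps and local feedback suffice to select a maximal independent set in $O(\log n)$ expected time. We determine, up to polylogarithmic factors, what it costs to remove the randomness. Our nodes are synchronous, start together, have distinct identifiers in a known range $\{1,\ldots,N\}$, and compute freely. They sense only how many neighbours are beeping, up to a saturation level $b$.

We give a deterministic algorithm that takes $(1+\Delta/b)\operatorname{polylog}N$ steps on networks of maximum degree $\Delta$. For ordinary beeps ($b=1$) this reduces the best published dependence on $\Delta$ from quadratic to linear. For signals that do not saturate, the time is polylogarithmic. We also show that $\Omega(\Delta/(b+\log\Delta))$ steps are necessary on networks with at least $\Delta^2$ nodes, even for a central controller that sees every signal. Coarse patterns are hard too: with ordinary beeps, a deterministic polylogarithmic-time algorithm that always selects an independent set must, on some $n$-node network, leave a node at distance $\Omega(\log n/\log\log n)$ from that set.

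## 1. INTRODUCTION

In the maximal independent set (MIS) selection problem, the processors of a network must choose leaders so that no two leaders are adjacent and every other processor has a leader as a neighbour. When processors exchange individual messages, the randomised algorithms of Luby [16] and of Alon, Babai and Itai [3] take $O(\log n)$ time. Randomness saves at most a polylogarithmic factor in that setting, because deterministic polylogarithmic algorithms also exist [17, 11].

Afek *et al.* observed that cells in the developing fly solve the same problem with much cruder communication [1]. In their model a cell can only "beep", and can only tell whether some neighbour is beeping. Their algorithms use preset beeping probabilities and take $O(\log^2 n)$ steps [1, 2]. Scott, Jeavons and Xu proved that no preset sequence of probabilities does better. They then reached $O(\log n)$ steps by letting each node adjust its probability in response to what it hears, including what it hears while beeping [18].

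Their algorithm was abstracted from Notch-Delta signalling, in which feedback amplifies small differences between neighbouring cells. The usual mathematical descriptions of that mechanism are deterministic, and the cells in them respond to the *strength* of the combined signal from their neighbours [7, 19]. The abstraction therefore made two changes: it introduced coin tosses, and it replaced a graded signal by a binary one. The lower bound in [18] shows what happens to randomness without feedback. Here we ask what feedback can do without randomness, and how the answer depends on what a cell can sense.

For binary signals and nodes with distinct identifiers, Beauquier *et al.* gave a deterministic algorithm taking $O(\Delta^2\log n+\Delta^3)$ steps [6]. Garncarek *et al.* improved this to $O(\Delta^2\operatorname{polylog}n)$ by simulating message passing [12]. That route has reached its limit, since a general simulation of one round of individual messages needs $\Omega(\Delta^2\log n)$ steps [8]. There is a polynomial lower bound for MIS selection in [2], but it relies on an adversary who chooses when the nodes wake up, so it does not apply when they start together.

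## 2. RESULTS

The network is an unknown graph with $n$ nodes. The nodes have distinct identifiers in $[N]=\{1,\ldots,N\}$, which stand for their initial differences. They start together and proceed in synchronous steps. At each step a node either beeps or listens, and a listening node receives the number

$$\min\{b,\ \text{the number of its neighbours that beep}\}.$$

We call the positive integer $b$ the *range*. The case $b=1$ is the beeping model, and bounded counting of this kind also appears in the Stone Age model [10]. The nodes know $N\ge2$ and $b$. Their memory and local computation are unrestricted. Logarithms are to base 2, and degree bounds $\Delta$ are at least 2.

Our first result is that a small range forces a long computation. If $n\geq\Delta^2$, every deterministic MIS algorithm needs $\Omega(\Delta/(b+\log\Delta))$ steps on some network of maximum degree at most $\Delta$. This holds even if nodes can listen while beeping and a central controller directs them all. On networks of size quasipolynomial in $\Delta$, a slightly faster algorithm cannot even guarantee to dominate more than a $1/\Delta$ fraction of the nodes (see Theorem 1 and Corollary 3).

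Our main result is that graded signals can replace randomness. If nodes know $\Delta$ and can estimate the number of beeping neighbours to a relative accuracy of order $1/\log\Delta$, then $O(\log^2N\log^5\Delta)$ such estimates suffice to select an MIS deterministically (see Theorem 4). No node has to identify a neighbour or decode a message from one.

A node with a small range can obtain these estimates by listening for longer. This gives an algorithm taking

$$O\big((1+\Delta/b)\log^3N\log^7\Delta\big)$$

steps, in which each node beeps only polylogarithmically many times (see Theorem 7). For $N\ge\Delta^2$ the two bounds agree up to a factor polylogarithmic in $N$, for every $b$. At a further polylogarithmic cost the nodes need not know $\Delta$, and each finishes in a time governed by its own degree or by the degeneracy of the network, whichever is smaller (see Corollary 8).

The algorithm builds on several known ideas. We measure progress by the pairwise estimate in Luby's analysis [16]. We remove the randomness by gradual rounding, as developed for message passing by Ghaffari and Kuhn [13] and applied to MIS selection by Faour *et al.* [11]. As in those papers, the rounding is scheduled by a weighted defective colouring [15, 14]. Our codes are close relatives of selectors [9] and beep codes [8]. The new point is that the whole computation, including the colouring and the interactions at distance two, can be driven by approximate sums over neighbourhoods. The lower bound is an adversary argument, in the tradition of [5], that repeatedly cuts small sets out of expanders.

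We write $\Gamma(v)$ for the set of neighbours of $v$, and $\deg_X(v)=|\Gamma(v)\cap X|$. We use the following standard Chernoff bounds for a binomial variable $Y$ with mean $\nu$:

$$\mathbb P[Y>2\nu]\le e^{-\nu/3},\qquad \mathbb P[Y<\nu/2]\le e^{-\nu/8},\qquad \mathbb P[Y\ge R]\le2^{-R}\ \text{ for }R\ge6\nu. \tag{1}$$

## 3. LOWER BOUND FOR SATURATING SIGNALS

A *central algorithm* works on an unknown graph with vertex set $[n]$. At each step it names a set $S$ and is told $\min\{b,\deg_S(v)\}$ for every $v$, including the members of $S$. Its choices and its output are deterministic functions of the answers. Every deterministic distributed algorithm, run with identifiers $1,\ldots,n$, is a central algorithm.

THEOREM 1. *Let $b,L\ge1$, $k\ge2$, $D\ge1000k(b+\log k)$ and $n\le Dk^L$ be integers. Suppose that a central algorithm with range $b$ takes at most $T$ steps and returns an independent set on every graph on $[n]$ of maximum degree at most $(L+1)D+1$. Then on one of these graphs it returns at most $(T+1)^L$ nodes.*

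We need a sparse graph in which every large set of beeping nodes saturates nearly every node.

LEMMA 2. *Let $b,k,D$ be as in Theorem 1, and let $m>D$. There is a graph with $m$ vertices and maximum degree at most $D$ such that, for every set $A$ of more than $m/k$ vertices, at most $m/k$ vertices have fewer than $b$ neighbours in $A$.*

PROOF. Include each edge independently with probability $D/(2m)$. Let $Z$ be the set of vertices of degree greater than $D$. By (1), $\mathbb E|Z|\le me^{-D/6}\le m/(20k)$. Hence $|Z|\le m/(2k)$ with probability at least $9/10$.

Put $s=\lceil m/(8k)\rceil$, so that $s\le m/(4k)$. The number of edges between two disjoint sets of size $s$ is binomial with mean

$$\nu=\frac{s^2D}{2m}\ge\frac{sD}{16k}\ge62s(b+\log k).$$

By (1), it is less than $bs$ with probability at most $\exp(-7.7s(1+\log k))$. The number of pairs of such sets is at most $(8ek)^{2s}\le\exp(s(6.2+2\log k))$. So, with probability at least $1-1/e$, every pair is joined by at least $bs$ edges.

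Fix a graph with both properties and delete all edges that meet $Z$. Suppose that $A$ and $B$ each have more than $m/k$ vertices, and that every vertex of $B$ has fewer than $b$ neighbours in $A$. Both $A\setminus Z$ and $B\setminus Z$ have more than $2s$ vertices, so they contain disjoint subsets of size $s$. No edge between these subsets was deleted, yet there are fewer than $bs$ such edges. This is a contradiction. □

PROOF OF THEOREM 1. We build a graph $H$ while answering the algorithm, and we maintain a partition of $[n]$ into *groups*. Call a graph *compatible* if it can be obtained from the current $H$ by adding edges inside current groups. We shall only add edges inside groups and split groups. Hence a graph that is compatible at some time was compatible at all earlier times.

When a group is created we add edges inside it. If it has at most $D$ nodes we make it a clique, and otherwise we add a copy of the graph from Lemma 2. We begin with no edges and create the single group $[n]$, of *depth* 0. A group of depth $j$ will have at most $Dk^{L-j}$ nodes when it is created. In particular, groups of depth $L$ are cliques.

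Suppose that the algorithm names $S$. For a group $U$, put

$$A=S\cap U,\qquad B=\{v\in U: v\text{ has fewer than }b\text{ neighbours in }S\text{ in the graph }H\}.$$

Call $U$ *settled* if $A$ is empty, $B$ is empty, or $U$ is a clique of $H$.

If $U$ is not settled, then it was created with some number $m>D$ of nodes, and its depth $j$ is less than $L$. By Lemma 2, one of $A$ and $B$ has at most $m/k$ nodes. Remove that set from $U$ and create from it a new group of depth $j+1$, which we call a *child* of $U$. What remains of $U$ is settled, and stays settled for the rest of this step. Now treat the child in the same way. Since depths are at most $L$, all groups are eventually settled. We then answer according to $H$.

Every compatible graph gives this same answer. Indeed, the answer at $v$ could change only if $v\in B$ acquired a new neighbour in $A$, and this is impossible in a settled group. Thus, at the end, every compatible graph is consistent with all our answers.

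Each group has at most one child per step, so at most $1+T+\cdots+T^L\le(T+1)^L$ groups are created. Each node belongs to at most $L+1$ groups over time, so $H$ has maximum degree at most $(L+1)D$.

Suppose that the output contains two nodes $u,v$ of the same final group. The graph $H+uv$ is compatible and satisfies the degree bound. The algorithm gives the same output on that graph, where it is not independent. So the output on $H$ contains at most one node from each group. □

COROLLARY 3. *The following hold for central algorithms that take at most $T\geq1$ steps and always return an independent set on the graphs concerned. All implied constants are absolute.*

*(a) If $n\ge\Delta^2$ and the output is an MIS on every $n$-node graph of maximum degree at most $\Delta$, then $T=\Omega(\Delta/(b+\log\Delta))$.*

*(b) For all $b$, $\Delta$ and integers $\beta\ge1$, there is an $n=2^{O(\beta\log^2\Delta)}$ with the following property. If, on every $n$-node graph of maximum degree at most $\Delta$, more than $n/\Delta$ nodes lie within distance $\beta$ of the output, then*

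$$T=\Omega\left(\frac{\Delta}{\beta(b+\log\Delta)\log\Delta}\right).$$

*(c) Let $b=1$, $n\ge2$ and $\beta\ge1$. If, on every $n$-node graph, every node lies within distance $\beta$ of the output, then $T=\Omega(n^{1/(4\beta)}/\sqrt{\log n})$.*

PROOF. For (a) take $L=1$, and for (b) take $L=\lceil(\beta+1)\log(\Delta+1)\rceil$. In both cases put

$$D=\left\lfloor\frac{\Delta-1}{L+1}\right\rfloor,\qquad k=\left\lfloor\frac{D}{1000(b+\log\Delta)}\right\rfloor.$$

If $k<2$, the claimed bounds follow from $T\ge1$. Otherwise it is enough to show that $T+1=\Omega(k)$.

For (a), apply Theorem 1 to $Dk\le\Delta^2$ of the nodes, leaving the others isolated. An MIS contains at least $Dk/(\Delta+1)\ge k/3$ of these nodes. Hence $T+1\ge k/3$.

For (b), take $n=Dk^L$. If $T+1\le k/2$, then on the graph given by Theorem 1 the number of nodes within distance $\beta$ of the output is at most $(k/2)^L(\Delta+1)^\beta\le n/\Delta$.

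For (c), put $k=(T+1)^2$ and $D=\lceil1000k(1+\log k)\rceil$. If $D\ge n$ then $k=\Omega(n/\log n)$, which is enough. Otherwise let $L\ge1$ be least with $Dk^L\ge n$, so that $k^L\le Dk^{L-1}<n$. Theorem 1 gives a graph of maximum degree $O(k\log n)$ on which fewer than $\sqrt n$ nodes are selected. Their balls of radius $\beta$ cover the graph, so $n\le\sqrt n\,(Ck\log n)^\beta$ for an absolute constant $C$. The result follows. □

By (c), polylogarithmic time with ordinary beeps requires $\beta=\Omega(\log n/\log\log n)$. For $N$ polynomial in $n$, this is matched by the digit-by-digit method of Awerbuch *et al.* [4]. Write the identifiers with $\beta$ digits. For each digit position, let the surviving nodes beep in order of their digit, and let a node withdraw if it hears a beep before its turn. After $\beta\lceil N^{1/\beta}\rceil$ steps the survivors are independent, and every node is within distance $\beta$ of one of them.

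## 4. UPPER BOUND FOR GRADED SIGNALS

In this section all communication uses the following operation.

*Definition 1.* Let $X$ be a set of nodes, where each node knows whether it belongs to $X$. A *measurement of $X$ with accuracy $\varepsilon$*, where $0<\varepsilon<1$, gives each node $v$ an integer *reading* between $(1-\varepsilon)\deg_X(v)$ and $\deg_X(v)$. Within these limits the readings may be chosen by an adversary.

A reading is zero exactly when $\deg_X(v)=0$. If $b\ge\Delta$ and nodes can listen while beeping, then a measurement takes one step.

THEOREM 4. *Suppose that the nodes have distinct identifiers in $[N]$, and know $N$ and an upper bound $\Delta$ on the maximum degree. There is a deterministic distributed algorithm that selects an MIS using $O(\log^2N\log^5\Delta)$ measurements with accuracy $\varepsilon=1/(100\lceil\log4\Delta\rceil)$.*

The idea is as follows. If the degrees are at most $D$, then the isolated nodes of a random set of density about $1/(4D)$ dominate, on average, a constant fraction of the nodes of degree above $D/2$. We reach an equally good set by thinning about $\log 4D$ times. In each thinning a node compares the number of nodes it could dominate with the inhibition it receives from its competitors, and then stays or withdraws. The decisions are made in a few turns, chosen so that little of the competition is between nodes with the same turn.

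We begin with a family of codes, which will be used again in Section 5.

PROPOSITION 5. *Let $d,b\ge1$ be integers and let $0<\varepsilon<1$. There are integers $w=O(\varepsilon^{-1}\log N)$ and $M=O((1+d/b)\varepsilon^{-2}\log N)$, and sets $C(1),\ldots,C(N)\subseteq[M]$ of size $w$, such that for every $X\subseteq[N]$ with $|X|\le d$ and every $v\in[N]\setminus X$,*

$$\sum_{t\in[M]\setminus C(v)}\min\big\{b,\ |\{u\in X:t\in C(u)\}|\big\}\ \ge\ (1-\varepsilon)w|X|. \tag{2}$$

PROOF. Take $w=\lceil(2\log N+2)/\varepsilon\rceil$ blocks, each of $\lceil6(1+d/b)/\varepsilon\rceil$ positions. Each set $C(u)$ contains one uniformly random position from each block, independently.

Fix $v$ and $X$, with $|X|=s\ge1$. Reveal $C(v)$, and then reveal the $ws$ choices made by $X$ one at a time. Call a choice *lost* if its position lies in $C(v)$ or has already been chosen by $b$ members of $X$. The left side of (2) is the number of choices that are not lost.

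At most $1+d/b$ positions in a block can cause a loss. So each choice is lost with conditional probability at most $\varepsilon/6$, and the number of losses is dominated by a binomial variable with mean $\varepsilon ws/6$. By (1), inequality (2) fails with probability at most $2^{-\varepsilon ws}\le N^{-2s}4^{-s}$. There are at most $N^{2s}$ pairs $(v,X)$ with $|X|=s$, and $\sum_{s\ge1}4^{-s}<1$. □

The nodes agree on a code without communicating, by taking the lexicographically first one. For the rest of this section $\varepsilon$ is as in Theorem 4, and we use the code with $d=b=1$. Identifying nodes with their identifiers, we have $M=O(\log N\log^2\Delta)$ and

$$|C(u)\cap C(v)|\le\varepsilon w\qquad\text{whenever }u\ne v. \tag{3}$$

Now fix a set $W$ of nodes, called *targets*, which we wish to dominate. Define

$$a(u)=\deg_W(u),\qquad q(u,v)=|\Gamma(u)\cap\Gamma(v)\cap W|+\begin{cases}a(u)+a(v)&\text{if }v\in\Gamma(u),\\0&\text{otherwise.}\end{cases}$$

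Thus $q$ is symmetric and $q(u,u)=a(u)$. Write $q(u,X)=\sum_{v\in X}q(u,v)$. For a set $S$ and a *penalty* $\mu>0$, put

$$P(S)=\sum_{u\in S}a(u),\qquad Q(S)=\sum_{\{u,v\}\subseteq S,\ u\ne v}q(u,v),\qquad \Phi_\mu(S)=P(S)-\mu Q(S).$$

The nodes do not know the individual numbers $q(u,v)$. However, they can estimate $q(u,X)$ for any set $X$, because

$$q(u,X)=a(u)\deg_X(u)+\sum_{v\in\Gamma(u)}\big(\mathbf 1_W(v)\deg_X(v)+\mathbf 1_X(v)a(v)\big).$$

Measuring $W$ gives each node a reading $\hat a(u)$ for $a(u)$, and measuring $X$ gives a reading for $\deg_X(u)$. Each node $v$ substitutes its readings into the bracket, obtaining an integer between 0 and $2\Delta$. For each binary position we measure the set of nodes whose integer has a 1 there, and each node adds up its readings with the corresponding powers of two. It also substitutes its readings into the first term. Every term is underestimated by a factor no worse than $(1-\varepsilon)^2$. So $O(\log\Delta)$ measurements give every node a number $\hat q(u,X)$ with

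$$(1-2\varepsilon)\,q(u,X)\le\hat q(u,X)\le q(u,X). \tag{4}$$

*Definition 2.* To *thin* a set $S$ with penalty $\mu$, the nodes do the following.

- For each $j\in[M]$ they compute $\hat q(\cdot,S_j)$, where $S_j=\{u\in S:j\in C(u)\}$. Each $u\in S$ takes as its *turn* the least $j\in C(u)$ that minimises $\hat q(u,S_j)$.

- For $j=1,\ldots,M$, let $Y$ be the set of nodes kept in earlier turns, and let $Z$ be the set of nodes of $S$ with later turns. The nodes compute $\hat q(\cdot,Y)$ and $\hat q(\cdot,Z)$. A node $u$ with turn $j$ is *kept* if

$$\hat a(u)\ \ge\ \mu\big(\hat q(u,Y)+\tfrac12\hat q(u,Z)\big).$$

The result is the set of all kept nodes.

A thinning uses $O(M\log\Delta)$ measurements. Keeping each node with probability $1/2$ would, on average, divide $P$ by 2 and $Q$ by 4. The next lemma shows that thinning does almost as well. Put

$$\theta=\frac{1+20\varepsilon}{2-8\varepsilon},$$

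which is slightly greater than $1/2$.

LEMMA 6. *If $S'$ is obtained by thinning $S$ with penalty $\mu\le1$, then $\Phi_\mu(S')\ge(\frac12-2\varepsilon)\,\Phi_{\theta\mu}(S)$.*

PROOF. Write $P=P(S)$ and $Q=Q(S)$. Note that $\sum_{u\in S}q(u,S)=P+2Q$.

We first bound the weight of the pairs that share a turn. Fix $u\in S$. By (3), the average of $q(u,S_j)$ over $j\in C(u)$ is at most $a(u)+\varepsilon q(u,S)$. By (4), the turn $j$ chosen by $u$ therefore satisfies

$$q(u,S_j)\le\hat q(u,S_j)+2\varepsilon q(u,S)\le a(u)+3\varepsilon q(u,S).$$

Since $u\in S_j$ and $q(u,u)=a(u)$, we get $q(u,S_j\setminus\{u\})\le3\varepsilon q(u,S)$. All nodes with turn $j$ lie in $S_j$. Summing over $u$, the total weight of the unordered pairs that share a turn is at most

$$\tfrac32\varepsilon(P+2Q). \tag{5}$$

Now follow the decisions. For $u\in S$, let $x_u=\frac12$ before its turn, and afterwards let $x_u$ be 1 or 0 according as $u$ is kept or not. Put

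$$\Psi=\sum_{u\in S}a(u)x_u-\mu\sum_{\{u,v\}}q(u,v)x_ux_v,$$

where the second sum is over pairs in $S$ with different turns. Initially $\Psi\ge P/2-\mu Q/4$.

At turn $j$, the function $\Psi$ is affine in the variables of the nodes with that turn. The coefficient of $x_u$ is

$$g(u)=a(u)-\mu\big(q(u,Y)+\tfrac12q(u,Z)\big).$$

The node raises or lowers $x_u$ by $\frac12$ according to the sign of its estimate of $g(u)$. By (4), the error in this estimate is at most $\varepsilon a(u)+2\varepsilon\mu\,q(u,S\setminus\{u\})$. The decision can reduce $\Psi$ by at most half of this error. So the total reduction over all turns is at most $\varepsilon P/2+2\varepsilon\mu Q$.

At the end, $\Psi$ exceeds $\Phi_\mu(S')$ by at most $\mu$ times the quantity (5). As $\mu\le1$,

$$\Phi_\mu(S')\ge(\tfrac12-2\varepsilon)P-(\tfrac14+5\varepsilon)\mu Q=(\tfrac12-2\varepsilon)\,\Phi_{\theta\mu}(S).\qquad\square$$

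The complete algorithm is shown in Table 1, where $A$ is the set of active nodes. Each node records only its own membership of the sets involved.

| | |
|---|---|
| 1. | Make all nodes active, and set $D=\Delta$; |
| 2. | **while** $D\ge1$ **do** (a *stage*) |
| 3. | &emsp; Set $W=A$ and $\ell=\lceil\log4D\rceil$; |
| 4. | &emsp; **repeat** $\lceil24\log N\rceil$ times (a *round*) |
| 5. | &emsp;&emsp; Measure $A$; targets with reading at most $D/2$ leave $W$; |
| 6. | &emsp;&emsp; Measure $W$ to obtain $\hat a$, and set $S=A$; |
| 7. | &emsp;&emsp; **for** $i=1,\ldots,\ell$, replace $S$ by its thinning with penalty $\theta^{\ell-i}$; |
| 8. | &emsp;&emsp; Measure $S$; the set $I$ of its members with reading 0 joins the MIS; |
| 9. | &emsp;&emsp; Measure $I$; nodes in $I$ or with positive reading leave $A$ and $W$; |
| 10. | &emsp; Replace $D$ by $2D/3$; |
| 11. | All nodes that are still active join the MIS. |

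Table 1: The deterministic algorithm

PROOF OF THEOREM 4. Each set $I$ in line 8 is an independent set of active nodes, and its neighbours become inactive at once. So the selected set is always independent, every inactive node is selected or has a selected neighbour, and no active node has a selected neighbour. We must show that the active nodes are independent when line 11 is reached. We do this in three claims.

CLAIM 1. *In line 8, at least $\Phi_1(S)$ targets have a neighbour in $I$.*

For an integer $x\ge0$, the number $x-\binom x2$ is zero if $x=0$ and at most 1 otherwise. Hence the number of targets with a neighbour in $I$ is at least

$$\sum_{v\in W}\deg_I(v)-\sum_{v\in W}\binom{\deg_S(v)}2.$$

The first sum equals $P(I)$. Every node of $S\setminus I$ lies on an edge inside $S$, so $P(I)$ is at least $P(S)$ minus the sum of $a(u)+a(u')$ over the edges $uu'$ inside $S$. The second sum equals the sum of $|\Gamma(u)\cap\Gamma(u')\cap W|$ over unordered pairs in $S$. The two subtracted quantities add up to $Q(S)$, as required.

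CLAIM 2. *If every active node has at most $D$ active neighbours, then a round multiplies $|W|$ by at most $0.97$.*

Consider the sets after line 5. Each target has more than $D/2$ active neighbours, so

$$P(A)=\sum_{v\in W}\deg_A(v)\ge\tfrac12D|W|.$$

Also

$$Q(A)=\sum_{v\in W}\binom{\deg_A(v)}2+\sum_{u\in A}a(u)\deg_A(u)\le\tfrac32D\,P(A).$$

We have $4D\le2^\ell<8D$ and $\varepsilon\ell\le1/100$. Therefore

$$(\tfrac12-2\varepsilon)^\ell\ge\frac{0.96}{8D},\qquad \theta^\ell\le\frac{e^{0.2}}{0.96}\,2^{-\ell}\le\frac1{3D}.$$

Applying Lemma 6 to each thinning in line 7, the final set $S$ satisfies

$$\Phi_1(S)\ge(\tfrac12-2\varepsilon)^\ell\,\Phi_{\theta^\ell}(A)\ge\frac{0.96}{8D}\cdot\frac{P(A)}2\ge0.03|W|.$$

By Claim 1, at least this many targets leave $W$ in line 9.

CLAIM 3. *Whenever line 2 is reached, every active node has at most $D$ active neighbours.*

This holds initially. Suppose that it holds at the start of a stage, and hence throughout the stage. Since $N\cdot0.97^{24\log N}<1$, Claim 2 shows that $W$ is empty at the end of the stage. A node that is still active must have left $W$ in line 5. At that time it had at most $D/(2(1-\varepsilon))\le2D/3$ active neighbours, and this number cannot increase. This completes the induction.

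When the loop ends we have $D<1$, so the active nodes are independent and the output is an MIS.

There are $O(\log\Delta)$ stages, each of $O(\log N)$ rounds. Each round makes $O(\log\Delta)$ thinnings, and each thinning uses $O(\log N\log^3\Delta)$ measurements. The total is $O(\log^2N\log^5\Delta)$. □

An exact measurement is a product of the adjacency matrix with a vector of zeros and ones. So an MIS of any $n$-node graph can be found deterministically with $O(\log^7n)$ such products over the integers. Over the Boolean semiring, Corollary 3(a) with $\Delta=\lfloor\sqrt n\rfloor$ shows that $\Omega(\sqrt n/\log n)$ products are needed.

## 5. TIME AND BIT COMPLEXITY FOR EVERY RANGE

We now return to the model of Section 2, in which signals saturate at $b$ and a beeping node hears nothing. Besides the running time, we bound the number of one-bit signals sent by each node.

THEOREM 7. *Suppose that the nodes have distinct identifiers in $[N]$, and know $N$, $b$ and an upper bound $\Delta$ on the maximum degree. Then an MIS can be selected deterministically in $O((1+\Delta/b)\log^3N\log^7\Delta)$ steps, with each node beeping $O(\log^3N\log^6\Delta)$ times.*

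PROOF. Take the code of Proposition 5 with parameters $d$, $b$ and $\varepsilon$. To measure a set $X$ we use $M$ steps, and each $u\in X$ beeps at the steps in $C(u)$. Every node $v$ adds up the numbers it receives at the steps outside $C(v)$, divides by $w$, and rounds up. Call the result $r(v)$.

Each neighbour in $X$ beeps $w$ times, so $r(v)\le\deg_X(v)$. Now apply (2) to a subset of $\Gamma(v)\cap X$ of size $\min\{d,\deg_X(v)\}$. Further beeping neighbours cannot reduce the numbers that $v$ receives, so

$$(1-\varepsilon)\min\{d,\deg_X(v)\}\le r(v)\le\deg_X(v). \tag{6}$$

With $d=\Delta$ and $\varepsilon$ as in Theorem 4, this is a measurement with accuracy $\varepsilon$. It takes $O((1+\Delta/b)\log N\log^2\Delta)$ steps, and each node beeps $O(\log N\log\Delta)$ times. The result follows from Theorem 4. □

Inequality (6) also lets a node recognise that its degree is too large for the code in use, so the nodes can manage without knowing $\Delta$. Recall that the *degeneracy* of a graph is the least $\kappa$ such that every nonempty subgraph has a vertex of degree at most $\kappa$.

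COROLLARY 8. *There is a deterministic MIS algorithm for nodes with distinct identifiers in $[N]$ that know only $N$ and $b$, with the following property. On a network of degeneracy $\kappa$, each node $v$ decides and falls silent within*

$$O\left(\left(1+\frac{\min\{\deg(v),\kappa\}}{b}\right)\log^{12}N\right)$$

*steps.*

PROOF. The algorithm has a phase for each $d=2,4,8,\ldots$, and each phase repeats the following $\lceil\log N\rceil+1$ times. The active nodes compute $r(v)$ as above, with $X$ equal to the active set $A$ and with $\varepsilon=1/2$. Call an active node *sparse* if $r(v)<d/2$. By (6), sparse nodes have fewer than $d$ active neighbours. They run the algorithm of Theorem 7 among themselves with $\Delta=d$, for its fixed number of steps, while all other nodes are silent. The newly selected nodes then beep once. All sparse nodes, and all nodes that hear this beep, become inactive.

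The selected set remains independent, and every inactive node is selected or has a selected neighbour. By (6), an active node with fewer than $d/2$ active neighbours is sparse. So $v$ has decided by the end of the first phase with $d>2\deg(v)$.

Every subgraph has average degree at most $2\kappa$. So when $d>8\kappa$, at least half of the active nodes are sparse in each repetition, and all nodes decide by the end of that phase.

Hence $v$ takes part only in phases with $d\le16\min\{\deg(v),\kappa\}+2$. There are $O(\log N)$ such phases, and the phase for $d$ lasts $O((1+d/b)\log^{11}N)$ steps. Summing gives the bound. □

## 6. CONCLUSION

For synchronous nodes that start together and have distinct identifiers in $[N]$, where $N\ge\Delta^2$, the worst-case deterministic complexity of MIS selection is $1+\Delta/b$, up to factors polylogarithmic in $N$. Fast selection by local feedback can therefore be achieved in two ways. Binary signals suffice if the nodes can toss coins, as Scott, Jeavons and Xu showed. Fixed initial differences suffice if the signals are graded over a range comparable to the degree. With neither, even a coarse pattern can take polynomial time to form.

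The lower bound concerns worst-case networks of large degree, and our algorithm uses far more arithmetic than one would attribute to a cell. The results describe what the signals make possible, and are not offered as a model of any particular tissue.

Several questions remain. We have not tried to minimise the powers of the logarithms, and our codes are obtained by a counting argument. We do not know whether measurements with a fixed constant accuracy suffice for polylogarithmic time. Finally, for fixed $\beta\ge2$ and identifiers $1,\ldots,n$, our bounds on the time needed with ordinary beeps to bring every node within distance $\beta$ of an independent set are roughly $n^{1/(4\beta)}$ and $n^{1/\beta}$. It would be interesting to find the exponent.

## REFERENCES

[1] Y. Afek, N. Alon, O. Barad, E. Hornstein, N. Barkai and Z. Bar-Joseph. A biological solution to a fundamental distributed computing problem. *Science* 331, 2011.

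[2] Y. Afek, N. Alon, Z. Bar-Joseph, A. Cornejo, B. Haeupler and F. Kuhn. Beeping a maximal independent set. *Distributed Computing* 26, 2013.

[3] N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.

[4] B. Awerbuch, A. V. Goldberg, M. Luby and S. A. Plotkin. Network decomposition and locality in distributed computation. *FOCS*, 1989.

[5] R. Bar-Yehuda, O. Goldreich and A. Itai. On the time-complexity of broadcast in multi-hop radio networks: an exponential gap between determinism and randomization. *J. Comput. Syst. Sci.* 45, 1992.

[6] J. Beauquier, J. Burman, F. Dufoulon and S. Kutten. Fast beeping protocols for deterministic MIS and $(\Delta+1)$-coloring in sparse graphs. *INFOCOM*, 2018.

[7] J. R. Collier, N. A. M. Monk, P. K. Maini and J. H. Lewis. Pattern formation by lateral inhibition with feedback: a mathematical model of Delta-Notch intercellular signalling. *J. Theor. Biol.* 183, 1996.

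[8] P. Davies. Optimal message-passing with noisy beeps. *PODC*, 2023.

[9] A. De Bonis, L. Gąsieniec and U. Vaccaro. Optimal two-stage algorithms for group testing problems. *SIAM J. Comput.* 34, 2005.

[10] Y. Emek and R. Wattenhofer. Stone age distributed computing. *PODC*, 2013.

[11] S. Faour, M. Ghaffari, C. Grunau, F. Kuhn and V. Rozhoň. Local distributed rounding: generalized to MIS, matching, set cover, and beyond. *SODA*, 2023.

[12] P. Garncarek, D. R. Kowalski, S. Kutten and M. A. Mosteiro. Beeping deterministic CONGEST algorithms in graphs. *ESA*, 2025. arXiv:2502.13424.

[13] M. Ghaffari and F. Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. *FOCS*, 2021. arXiv:2011.04511.

[14] K. Kawarabayashi and G. Schwartzman. Adapting local sequential algorithms to the distributed setting. *DISC*, 2018.

[15] F. Kuhn. Weak graph colorings: distributed algorithms and applications. *SPAA*, 2009.

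[16] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.* 15, 1986.

[17] V. Rozhoň and M. Ghaffari. Polylogarithmic-time deterministic network decomposition and distributed derandomization. *STOC*, 2020.

[18] A. Scott, P. Jeavons and L. Xu. Feedback from nature: an optimal distributed algorithm for maximal independent set selection. *PODC*, 2013. arXiv:1211.0235.

[19] D. Sprinzak *et al.* Cis-interactions between Notch and Delta generate mutually exclusive signalling states. *Nature* 465, 2010.
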